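# A Geometry-Preserving Bijection between Matchings and Phylogenetic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Rooted binary phylogenetic trees with $n+1$ leaves are as numerous as perfect matchings of $2n$ points, but only the matchings form a homogeneous space under relabeling. Eremeev, Said and Borovitskiy asked for an efficiently computable bijection that turns small changes into small changes in both directions, since it would carry their heat and Matérn kernels over to trees. We construct such a bijection for the rooted subtree prune and regraft (SPR) distance. In the worst case, one transposition changes the tree by $O(\log^6 n)$ SPR moves, and one SPR move changes the matching by $O(\log^7 n)$ transpositions. The bijection and its inverse are computable in deterministic polynomial time. The proof uses Horton pruning to reduce the problem to converting lists into cycles. It then replaces Foata's classical conversion, which is unstable, by one with polylogarithmic distortion.

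## 1 Introduction

The space of phylogenetic trees has few symmetries. Relabeling leaves never turns a caterpillar into a balanced tree, and the usual rearrangement graphs look different near these two shapes. Matchings are much easier to analyze, because the symmetric group acts transitively on them and zonal spherical functions diagonalize their Laplacian. Eremeev et al. (2026) use this structure to define and compute heat and Matérn kernels on matchings.

Both spaces have $(2n-1)!!$ elements, so a bijection could transfer these kernels to trees. Eremeev et al. show that the standard bijection (Diaconis & Holmes, 1998) is unsuitable: a single move on either side can cause order $n$ moves on the other. They pose as an open problem the existence of an efficient bijection that preserves small changes in both directions.

We give a positive answer, with changes of trees measured by the rooted SPR distance. Write $\mathcal T_n$ for the trees, $\mathcal X_n$ for the matchings, and $d_{\mathcal X}$ for the transposition distance.

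**Theorem 1.** *There is an absolute constant $C$ such that, for every $n\ge2$, some bijection $\Phi:\mathcal T_n\to\mathcal X_n$ satisfies*
$$
\frac{d_{\rm SPR}(T,\tilde T)}{C\log^6 n}\;\le\; d_{\mathcal X}\big(\Phi(T),\Phi(\tilde T)\big)\;\le\; C\log^7 n\cdot d_{\rm SPR}(T,\tilde T)
\qquad\text{for all }T,\tilde T\in\mathcal T_n .
$$
*Both $\Phi$ and $\Phi^{-1}$ are computable in deterministic polynomial time.*

To our knowledge, no earlier bijection had stretch $o(n)$ in both directions. The open problem does not fix a distance on trees, but the counterexamples that motivate it use nearest neighbor interchanges (NNI). Every NNI is an SPR move, so our upper bound also holds for the NNI distance. Our lower bound is for SPR only.

In Section 2 we decompose trees and matchings in parallel. The two decompositions differ in one respect: at each level, a tree has an extra list where a matching has a set of cycles. Section 3 builds a stable conversion between the two, which proves Theorem 1. Section 4 discusses kernels, running time and remaining questions. The longer proofs are in the appendices.

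### 1.1 Background

Let $[n]=\{1,\dots,n\}$, and let logarithms have base two. The set $\mathcal X_n$ consists of the perfect matchings of the points $1,\dots,n,1',\dots,n'$. The distance $d_{\mathcal X}(x,\tilde x)$ is the least number of transpositions of points that turn $x$ into $\tilde x$. This is the distance in the quotient Cayley graph of Eremeev et al. (2026). It lies between $|x\setminus\tilde x|/2$ and $|x\setminus\tilde x|$.

The set $\mathcal T_n$ consists of the rooted binary trees with leaves $0,1,\dots,n$. We add an edge from the root to a marker $\top$, so that every vertex has an edge above it. An *SPR move* detaches a subtree together with its parent vertex, closes the gap, and inserts that vertex into any remaining edge. Like the graph of matchings, the SPR graph has degrees of order $n^2$ and diameter of order $n$. The NNI graph has degree of order $n$ and diameter of order $n\log n$ (Li et al., 1996).

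Several vector encodings of trees have been compared with SPR distance (Penn et al., 2024; Chauve et al., 2025; Richman et al., 2025). For ordered leaf attachment, Richman et al. show that an NNI changes a constant number of entries on average, but almost all entries in the worst case. Linz et al. (2025) bound the distance between these codes by $28\,d_{\rm SPR}$, using a leaf order that depends on the pair of trees. For vertex-labeled trees, the Dandelion code (Picciotto, 1999) has bounded stretch from codes to trees (Paulden & Smith, 2006). The closest two-sided result in spirit is the bi-Lipschitz bijection between the Boolean cube and a Hamming ball of Benjamini et al. (2016).

## 2 Profiles

We introduce configurations of lists and cycles in Section 2.1. Sections 2.2 and 2.3 encode matchings and trees by short sequences of such configurations.

### 2.1 Lists and Cycles

Let $S\subseteq[n]$ be a set of *labels* and $R$ a disjoint set of $O(n)$ *anchors*. A *configuration* is an injection $g:S\to S\sqcup R$. We call $g(b)$ the *pointer* of $b$, and say that $b$ *follows* $g(b)$.

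A configuration consists of cycles and of one list at each anchor $u$. This list is the maximal sequence $b_1,\dots,b_k$ with $g(b_1)=u$ and $g(b_{i+1})=b_i$. Its *end* $e_g(u)$ is $b_k$, or $u$ if the list is empty.

Let $\mathcal P(S,R)$ be the set of all configurations. Let $\mathcal L(S,R)$ be the set of cycle-free configurations with one extra anchor $\underline0$. Both sets have $(|R|+1)(|R|+2)\cdots(|R|+|S|)$ elements.

For two sets, $\delta$ denotes the size of their symmetric difference. For two maps, it denotes the number of points at which they disagree, including points at which only one is defined. We can thus compare configurations with different label and anchor sets. If the lists of $g$ and $\tilde g$ at an anchor differ, one of them contains a point of disagreement. Hence
$$
e_g(u)\ne e_{\tilde g}(u)\quad\text{for at most }2\delta(g,\tilde g)\text{ common anchors }u. \tag{1}
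$$

Foata's bijection (Lothaire, 1983, Chapter 10) takes the following form. Let $a_1<\dots<a_k$ be the minima of the cycles of $g\in\mathcal P(S,R)$, and put
$$
g^{[i]}=g\circ(a_1\,a_2\cdots a_i),\qquad \rho(g)=g^{[k]} .
$$
In $g^{[i]}$ the first $i$ cycles are merged. If we read the merged cycle from $a_i$, passing from each label to the one that follows it, its left-to-right minima are $a_i,\dots,a_1$. Therefore $g^{[i]}$ and $a_i$ determine $g$.

Redirecting the pointer of $a_k$ in $\rho(g)$ to $\underline0$ defines a bijection $f:\mathcal P(S,R)\to\mathcal L(S,R)$. For $k=0$ we set $f(g)=\rho(g)=g$. The sets of cycle minima of $g$ and $\tilde g$ differ in at most $2\delta(g,\tilde g)$ elements, so
$$
\delta(f(g),\rho(g))\le1,\qquad \delta(\rho(g),\rho(\tilde g))=O(\delta(g,\tilde g)). \tag{2}
$$

The inverse of $f$ is unstable. The list $m,m-1,\dots,1$ at $\underline0$ corresponds to $m$ fixed points. Moving $1$ to the front changes two pointers, and the new list corresponds to a single $m$-cycle.

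**Definition.** A *hierarchy* is a sequence $H_0,H_1,\dots$ in which $H_j$ is a set of disjoint pairs from $A_j$. Here $A_0=[n]$, and $A_{j+1}$ consists of the smaller elements of the pairs in $H_j$. Let $S_j$ be the set of unpaired elements of $A_j$, and let
$$
R_j=\{\underline a,\ \underline{a'}: a\in A_{j+1}\}
$$
be a set of formal anchors. A *$\mathcal P$-profile* is a hierarchy together with configurations $g_j\in\mathcal P(S_j,R_j)$. An *$\mathcal L$-profile* is a hierarchy together with configurations $g_j\in\mathcal L(S_j,R_j)$.

Only the levels $j\le\log n$ can be nonempty. The distance between two profiles is $\delta=\sum_j\delta_j$, where $\delta_j=\delta(H_j,\tilde H_j)+\delta(g_j,\tilde g_j)$.

### 2.2 Matchings

Put $x^0=x\in\mathcal X_n$. Given a matching $x^j$ of $A_j\cup A_j'$, let $H_j$ consist of its pairs inside $A_j$. Define a bijection $u\mapsto u^\circ$ from $S_j\sqcup R_j$ to $A_j$ by
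$$
b^\circ=b\quad(b\in S_j),\qquad \underline a^{\,\circ}=a,\quad \underline{a'}^{\,\circ}=c\quad(\{a<c\}\in H_j).
$$
Each $b\in S_j$ is matched to a primed point. Writing that point as $(g_j(b)^\circ)'$ defines $g_j\in\mathcal P(S_j,R_j)$.

The remaining primed points are $(e_{g_j}(\underline u)^\circ)'$ for $u\in A_{j+1}\cup A_{j+1}'$. They are matched among themselves. Renaming each of them by its $u$ gives $x^{j+1}$.

**Proposition 2.** *This is a bijection from $\mathcal X_n$ to the $\mathcal P$-profiles. Under it, $d_{\mathcal X}=O(\delta)$ and $\delta=O(d_{\mathcal X}\log n)$.*

*Proof.* See Appendix A.1. ∎

### 2.3 Phylogenetic Trees

For trees we use a labeled form of Horton pruning (see Kovchegov & Zaliapin, 2020). Put $T^0=T$. Given a tree $T^j$ with leaves $\{0\}\cup A_j$, let $H_j$ consist of its *cherries*, or pairs of sibling leaves, inside $A_j$. Obtain $T^{j+1}$ by deleting the leaves in $A_j\setminus A_{j+1}$ and suppressing their parents.

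No two deleted leaves are siblings, so we can name the parent of a deleted leaf $b$ by $b'$. Once all levels are done, $T^j$ has the vertex set $\{0\}\cup A_j\cup A_j'$.

To recover $T^j$ from $T^{j+1}$, attach the leaves of $S_j$ along its edges, and then expand each leaf in $A_{j+1}$ into its cherry. Record the leaves attached to the edge above a vertex $u$, from bottom to top, as the list at $\underline u$. This defines $g_j\in\mathcal L(S_j,R_j)$.

**Proposition 3.** *This is a bijection from $\mathcal T_n$ to the $\mathcal L$-profiles. Under it, $d_{\rm SPR}=O(\delta)$ and $\delta=O(d_{\rm SPR}\log^2 n)$.*

*Proof.* See Appendix A.2. ∎

For example, the tree $((0,4),((1,3),2))$ has $H_0=\{\{1,3\}\}$, $g_0(2)=\underline1$, $g_0(4)=\underline0$, $H_1=\varnothing$ and $g_1(1)=\underline0$. Applying $f^{-1}$ at both levels gives the profile of the matching $\{\{1,3\},\{2,1'\},\{4,4'\},\{2',3'\}\}$.

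## 3 From Lists to Cycles

It remains to find a stable substitute for $f^{-1}$.

**Theorem 4.** *There are bijections $\Psi:\mathcal L(S,R)\to\mathcal P(S,R)$, computable in both directions in time polynomial in $n$, with the following property. For $g\in\mathcal L(S,R)$ and $\tilde g\in\mathcal L(\tilde S,\tilde R)$, the distances $t=\delta(g,\tilde g)$ and $t'=\delta(\Psi g,\Psi\tilde g)$ satisfy*
$$
t'=O\big((t+1)\log^5n\big),\qquad t=O\big((t'+1)\log^5n\big).
$$

The case $R=\varnothing$ says that permutations of $n$ points and cyclic permutations of $n+1$ points have the same Hamming geometry, up to polylogarithmic factors.

*Proof of Theorem 1.* Take the $\mathcal L$-profile of $T$ and apply $\Psi$ to every $g_j$. Let $\Phi(T)$ be the matching with the resulting $\mathcal P$-profile. Each step is a polynomial-time bijection with a polynomial-time inverse.

An SPR move changes the $\mathcal L$-profile by $O(\log^2n)$. Summing Theorem 4 over the levels, it changes the $\mathcal P$-profile, and hence the matching, by $O(\log^7n)$. A transposition changes the $\mathcal P$-profile by $O(\log n)$, so it changes the $\mathcal L$-profile, and hence the tree, by $O(\log^6n)$. The triangle inequality finishes the proof. ∎

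We prove Theorem 4 in four steps. Section 3.1 shows that a group of cycles is one exceptional state among many cycle-free states of the same labels. Section 3.2 removes these exceptional states by a change of base, which gives a stable injection that is almost onto. Section 3.3 corrects it to a bijection.

In these three sections we assume that every label $a$ has two *reserved anchors* $a^{(1)},a^{(2)}\in R$. They depend only on $a$ and are all distinct, but any label may point to them. Section 3.4 removes this assumption.

Put $K=\lceil c\log n\rceil$ and $B=2^K>2n$, where $c$ is a large absolute constant fixed in Section 3.3. We abbreviate $\mathcal P=\mathcal P(S,R)$ and $\mathcal L=\mathcal L(S,R)$. Let $\mathcal Y\subseteq\mathcal P$ consist of the configurations with fewer than $K$ cycles.

### 3.1 Packing Cycles

We work with the dyadic subintervals of $[2^{\lceil\log n\rceil}]$. Consider $k\ge K$ cycles of $g$ with minima $a_1<\dots<a_k$, and let $I$ be the smallest dyadic interval that contains these minima. The cycles form a *chunk* with *site* $I$ if each half of $I$ contains fewer than $K$ of the minima. In particular, $k<2K$.

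Read a *value* $v\in[B]$ as a word $(c_1,\dots,c_K)\in\{1,2\}^K$, and put $c_i=1$ for $i>K$. To *pack* the chunk with value $v$, replace $g$ by $\theta\circ g$, where $\theta$ is the permutation
$$
a_{i+1}\mapsto a_i^{(c_i)}\mapsto a_i\qquad(i\bmod k)
$$
that fixes all other labels and anchors.

The *shadow* of $g$ is the partial map on $S$ that sends $b$ to $a$ whenever $g(b)\in\{a,a^{(1)},a^{(2)}\}$. Packing destroys the cycles of the chunk and joins its labels into one cycle of the shadow. A shadow cycle whose pointers can arise in this way is a *packet*.

**Lemma 5.** *Every $g\in\mathcal P$ arises in exactly one way by packing disjoint chunks of a packet-free configuration $g^\flat$. The cycles of $g$ are the cycles of $g^\flat$ outside these chunks.*

*Proof.* See Appendix B.1. ∎

We also group the cycles that $g$ still has. Visit the dyadic intervals in order of increasing length. Whenever an interval contains the minima of at least $K$ ungrouped cycles, group all of these cycles. The groups are chunks, which we call *open*. Fewer than $K$ cycles remain, and we call them *loose*. Thus $g\in\mathcal Y$ exactly when no chunk is open.

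Let $\mathcal C$ be the family of all packed and open chunks. Call a member of $\mathcal C$ with site $I$ *available* if both of the following hold:

1. No loose cycle has its minimum in $I$.
2. None of the chunk's minima lies in the site $I'\subsetneq I$ of an open chunk.

List the distinct sites of $\mathcal C$ as $I_1,\dots,I_k$ in postorder, so that the left half of an interval is treated first, then the right half, then the interval itself. At each site, call the chunk with the smallest label the *carrier*. Define coordinates
$$
z_i=\begin{cases}\text{the value of the carrier at }I_i,&\text{if no chunk at }I_i\text{ is open},\\ B+l,&\text{if the }l\text{-th available chunk at }I_i\text{ is open},\end{cases}
$$
where chunks are ordered by their smallest labels.

The *spare value* of a chunk other than a carrier is its own value if it is packed, and the value of the carrier at its site if it is open. A *cell* is the set of all configurations with given $g^\flat$, $\mathcal C$ and spare values.

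**Lemma 6.** *The coordinates are well defined. They identify each cell with the set of integer vectors satisfying $1\le z_i\le N_i$, where $N_i-B$ is the number of available chunks at $I_i$. Within a cell, $N_i$ depends only on the $z_h$ with $I_h\subsetneq I_i$, and $\sum_i(N_i-B)\le n$. The members of $\mathcal Y$ in the cell correspond to $[B]^k$.*

*Proof.* See Appendix B.1. ∎

### 3.2 Change of Base

We now convert digits in base $B$ into digits in the slightly larger bases $N_i$. An additional coordinate $z_{k+1}\in[B]$, the *register*, makes up the difference in size. Passing a remainder up a tree is the spill-over idea of Pătraşcu (2008) and Dodis et al. (2010). Here we also need every vector of digits to be decodable, and we need stability in both directions.

Fix a cell, and build an ordered binary tree with leaves $1,\dots,k+1$. For a dyadic interval $I$, join the trees of its two halves, and then join the result with the leaf $i$ if $I=I_i$. Omit every join that has an empty side. Finally, join the tree of the whole range with the leaf $k+1$.

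The internal nodes are called *gates*. A gate acts on $(z_u,z_w)$, where $u$ and $w$ are the last leaves of its left and right subtrees. We run the gates in postorder. No later gate touches $z_u$, so we say that the gate *finishes* $u$. Every $u\le k$ is finished by exactly one gate. All $h$ with $I_h\subsetneq I_u$ are finished within the left subtree of that gate, so $N_u$ is known when the gate is run.

Each node receives a *capacity*, and leaves have capacity $B$. A gate whose children have capacities $b_1,b_2$ acts on $(p,q)\in[b_1]\times[b_2]$ by
$$
(p,q)\mapsto\begin{cases}(p,\ q)&\text{if }q\le b_1+b_2-N_u,\\ (q+N_u-b_2,\ p)&\text{otherwise.}\end{cases}\tag{3}
$$
Its own capacity is $b_1+b_2-N_u$ in the first case. In the second case its capacity is $b_1$, and we call the gate *active*.

Geometrically, (3) cuts a $b_1\times b_2$ rectangle into $N_u$ segments parallel to the axes. It records which segment contains $(p,q)$ and the position along that segment. Changing the position changes only one of $p$ and $q$, so a perturbation cannot multiply as it passes down the tree.

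Running all gates defines a map $F:\mathcal Y\times[B]\to\mathcal P\times[B]$ that preserves cells. Elements of $\mathcal P\times[B]$ outside its image are *holes*.

From now on $\delta$ ignores registers. A family of maps indexed by $(S,R)$ is *$\alpha$-stable* if, for any two inputs at distance $t$ whose outputs are at distance $t'$,
$$
t'=O\big(\alpha(t+\log n)\big)\quad\text{and}\quad t=O\big(\alpha(t'+\log n)\big).
$$
The two inputs may belong to different members of the family.

**Proposition 7.** *The map $F$ is injective and $\log^2n$-stable. Every hole has register greater than $B-n$. In polynomial time one can evaluate $F$, recognize holes, and invert $F$ on its image.*

*Proof.* See Appendix B.2. ∎

### 3.3 From an Injection to a Bijection

Every $f(g)\in\mathcal L$ is within distance one of $\rho(g)\in\mathcal Y$. So $F$ already determines, approximately, where each element of $\mathcal L$ should go. However, the unused outputs are the holes, which may be far from where they are needed. We move them along short steps, using walks that rarely overlap. Put $\mathcal D=(\mathcal P\setminus\mathcal Y)\times[B]$.

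**Lemma 8.** *There is an absolute constant $C_0$, independent of $c$, for which the following holds. There are a bijection $h$ from $\mathcal D$ to the holes and, for each $\xi=(g,s)\in\mathcal D$, a sequence $\gamma_\xi(0),\dots,\gamma_\xi(\ell_\xi)$ in $\mathcal P$ such that:*

1. *For some $y\in\mathcal Y$, both $\delta(y,\rho(g))$ and $\delta(\gamma_\xi(0),F(y,B))$ are $O(K)$.*
2. *Consecutive terms are at distance $O(K)$, and so are $\gamma_\xi(\ell_\xi)$ and $h(\xi)$.*
3. *Each element of $\mathcal P$ equals $\gamma_\xi(i)$ for at most $n^{C_0}$ pairs $(\xi,i)$.*

*The maps $h$ and $h^{-1}$, the sequences, and the list of pairs in item 3 are computable in polynomial time.*

*Proof.* See Appendix B.3. ∎

Fix $c$ so large that $B>n^{C_0}+2n$.

**Proposition 9.** *There is a $\log^2n$-stable family of bijections $G:\mathcal L\times[B]\to\mathcal P\times[B]$, computable in both directions in polynomial time.*

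*Proof.* Put $\iota(\xi,i)=(\gamma_\xi(i),r)$, where $r$ is the lexicographic rank of $(\xi,i)$ among the pairs that visit $\gamma_\xi(i)$. These points are distinct. None of them is a hole, since $r\le B-n$.

Let $\Lambda$ be the permutation of $\mathcal P\times[B]$ with the disjoint cycles
$$
h(\xi)\mapsto\iota(\xi,0)\mapsto\iota(\xi,1)\mapsto\dots\mapsto\iota(\xi,\ell_\xi)\mapsto h(\xi),\qquad\xi\in\mathcal D .
$$
It moves every point other than a hole by $O(K)$. Define
$$
G(f(g),s)=\begin{cases}\Lambda(F(g,s))&\text{if }g\in\mathcal Y,\\ \Lambda(h(g,s))&\text{otherwise.}\end{cases}
$$
This is a bijection. Proposition 7 and Lemma 8 make it computable in both directions.

In both cases there is a point $(y,s_0)\in\mathcal Y\times[B]$ with
$$
\delta(y,f(g))=O(K)\quad\text{and}\quad\delta\big(G(f(g),s),F(y,s_0)\big)=O(K).
$$
In the first case take $(g,s)$. In the second, take the point $(y,B)$ from Lemma 8. Stability now follows from that of $F$, since $K=O(\log n)$. ∎

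### 3.4 General Label Sets

To obtain reserved anchors, we rename $S$ as an initial segment of $[n]$ and split it into blocks of geometrically growing size. The labels of earlier blocks then serve as anchors for later ones, and the first block supplies the register.

The renaming must change little when $S$ changes little. This is a form of the memoryless worker-task assignment problem of Berger et al. (2022), and in our setting a sorting network solves it. Appendix B.4 gives the details and completes the proof of Theorem 4.

## 4 Discussion

We first return to kernels, then consider running time, and finish with what remains open.

### 4.1 Kernels on Phylogenetic Trees

Pulling the quotient Cayley graph back through $\Phi$ gives a vertex-transitive graph on $\mathcal T_n$ whose distance is within polylogarithmic factors of $d_{\rm SPR}$. Up to these factors, tree space therefore looks the same from every tree. The heat and Matérn kernels of this graph are exactly those of Eremeev et al. (2026) composed with $\Phi$, so their evaluation algorithm applies unchanged. Both smoothness and decay carry over.

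**Corollary 10.** *Let $k$ be a positive semi-definite kernel on $\mathcal X_n$ that is invariant under relabeling and has $k(x,x)=1$. Let $1-\varepsilon$ be its common value on adjacent matchings. For trees $T,\tilde T$ at SPR distance $d$,*
$$
1-\varepsilon\,(Cd\log^7n)^2\;\le\;k\big(\Phi(T),\Phi(\tilde T)\big)\;\le\;\max\Big\{k(x,\tilde x):d_{\mathcal X}(x,\tilde x)\ge\frac{d}{C\log^6n}\Big\}.
$$

*Proof.* The function $\sqrt{2-2k}$ is a distance between feature vectors. By the triangle inequality it is at most $\sqrt{2\varepsilon}\,d_{\mathcal X}$. Both bounds now follow from Theorem 1. ∎

The transferred kernel need not be invariant under relabeling of leaves. Averaging over relabelings restores that invariance and preserves both bounds.

### 4.2 Computational Complexity

The only expensive step is the computation of the walks in Lemma 8. All other steps together take time $n\log^{O(1)}n$.

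Since $|\mathcal D|$ equals the number of holes, the walks are needed on at most a fraction $(n^{C_0}+n)/B$ of the inputs of $G$ or $G^{-1}$. The exponent of their running time does not depend on $c$. Moreover, for a uniform tree or matching, each call of $G$ or $G^{-1}$ receives a uniform input once the hierarchy is fixed. For large enough $c$, the average running times of $\Phi$ and $\Phi^{-1}$ are therefore $n\log^{O(1)}n$.

The distortion bounds are asymptotic. They give no useful guarantee for trees with a few dozen leaves.

### 4.3 Remaining Questions

We have not optimized the exponents, and we know no lower bound on the SPR distortion that grows with $n$. Our argument also uses the root. A single unrooted SPR move can reverse a long path, which changes many pointers of the profile.

**Open Problem.** Is there a bijection between $\mathcal X_n$ and $(\mathcal T_n,d_{\rm SPR})$ with constant stretch in both directions? Does Theorem 1 hold for unrooted SPR distance?

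## A Profiles

### A.1 Matchings

*Proof of Proposition 2.* The matching $x^j$ is the union of three sets: $H_j$, the pairs $\{b,(g_j(b)^\circ)'\}$ for $b\in S_j$, and the image of $x^{j+1}$ under $u\mapsto(e_{g_j}(\underline u)^\circ)'$. Every choice of $H_j$, $g_j$ and $x^{j+1}$ gives a matching from which that choice is recovered. This proves bijectivity.

By (1), the renaming maps of two profiles disagree at $O(\delta_j)$ points. Hence
$$
\delta(x^j,\tilde x^j)\le\delta(x^{j+1},\tilde x^{j+1})+O(\delta_j),
$$
and summing over $j$ gives $d_{\mathcal X}=O(\delta)$.

For the converse we use a boundary argument familiar from locally consistent parsing (Mehlhorn et al., 1997). Draw each $a\in A_j$ as an arrow from $a'$ to $a$. The matching $x^j$ joins the arrows into necklaces, and $H_j$ consists of the neighbors that point at each other. By construction, $x^{j+1}$ is obtained by deleting the arrows outside $A_{j+1}$, closing the gaps, and reversing all remaining arrows. Whether an arrow survives depends only on the labels and directions of that arrow and its two neighbors.

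Let $x$ and $\tilde x$ be adjacent. After removing the two pairs in which they differ, both consist of the same necklaces and the same two open chains. The common necklaces evolve identically. We claim that, at every level, the surviving arrows of either chain form words $\alpha\mu\beta$ for $x$ and $\tilde\alpha\mu\tilde\beta$ for $\tilde x$, where $\alpha,\beta,\tilde\alpha,\tilde\beta$ have length at most three.

This holds at level zero. At the next level, the same interior arrows of $\mu$ survive for both matchings, and they form the new $\mu$. The other arrows of the chain form two runs of at most four consecutive arrows. Such a run meets at most three pairs of $H_j$, so it has at most three survivors. This proves the claim.

It follows that $\delta(x^j,\tilde x^j)=O(1)$, and hence $\delta_j=O(1)$, at each of the $O(\log n)$ levels. ∎

### A.2 Phylogenetic Trees

We use Theorem 2.1 of Bordewich & Semple (2005). It states that $d_{\rm SPR}(T,\tilde T)+1$ is the least number of blocks in a partition of the leaves and $\top$ with two properties: each block induces the same rooted tree in $T$ and $\tilde T$, and the blocks span vertex-disjoint subtrees in each of them.

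Suppose that two trees have the same vertex names, and that their parent maps disagree at $t$ vertices. Deleting the edges above these vertices leaves the same forest, with $t+1$ components, in both trees. Therefore $d_{\rm SPR}\le t$.

*Proof of Proposition 3.* Reconstruct $T^j$ from any choice of $H_j$, $g_j$ and $T^{j+1}$. The sibling of a leaf in $S_j$ is then an internal vertex or the leaf $0$. So the cherries inside $A_j$ are exactly $H_j$, and pruning recovers the chosen data. This proves bijectivity.

Let $p^j$ be the parent map of $T^j$. For a vertex $u$ of $T^{j+1}$, define $\operatorname{top}(u)$ as follows. If the list at $\underline u$ ends in a label $b$, it is $b'$. If that list is empty, it is $c'$ when $\{u<c\}\in H_j$, and $u$ otherwise.

Then $p^j(\operatorname{top}(u))=p^{j+1}(u)$. Every other value of $p^j$ is specified by one pair of $H_j$, or by one pointer of $g_j$ together with at most one such pair. Each pair and each pointer is used $O(1)$ times. By (1),
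$$
\delta(p^j,\tilde p^j)\le\delta(p^{j+1},\tilde p^{j+1})+O(\delta_j).
$$
Thus $d_{\rm SPR}\le\delta(p^0,\tilde p^0)=O(\delta)$.

For the converse, define the *order* $o(v)$ of a vertex of $T$. If the leaf $0$ lies below $v$, put $o(v)=\infty$. Otherwise let $o(v)$ be the least $j$ for which at most one leaf of $A_j$ lies below $v$. Exactly one such leaf exists, since a subtree with two or more leaves contains a cherry. Call this leaf the *leader* of $v$.

The order and the leader depend only on the subtree at $v$, because pruning inside a subtree ignores the rest of the tree as long as two leaves remain. Orders do not decrease toward the root, and finite orders are $O(\log n)$.

Let $v$ have children $u,w$ with $j=o(u)\le o(w)$. In $T^j$, the leader of $u$ is a child of $v$. If $o(w)>j$, this leader lies in $S_j$ and gives $v$ its name. If $o(w)=j$, the two leaders form a cherry and the larger one gives $v$ its name. In both cases $v$ is removed at level $j$, and $o(v)>o(u)$. So the name and removal level of $v$ depend only on its subtree. When $o(u)<o(w)$, they depend only on the subtree at $u$.

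Now let $T$ and $\tilde T$ differ by an SPR move, and identify their vertices through the move. Let $Q$ consist of the moved vertex and its ancestors in either tree. In each tree, $Q$ is a union of two paths to the root. Internal vertices outside $Q$ keep their subtrees, and hence their names and removal levels.

All but $O(1)$ vertices $v\in Q$ have the same children in both trees, with exactly one child in $Q$. If that child has strictly larger order than its sibling in both trees, then $v$ keeps its name and removal level. Otherwise the order strictly increases from that child to $v$ in one of the trees, which can happen only $O(\log n)$ times along the paths. A leaf $b$ is removed together with $b'$. So only $O(\log n)$ vertices change their name or removal level.

The edges of $T^j$ correspond to edge-disjoint paths in $T$. Only $O(\log n)$ of these paths meet such a vertex or an edge altered by the move. The others are also edges of $\tilde T^j$, with the same endpoint names. Hence $\delta(p^j,\tilde p^j)=O(\log n)$.

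Finally, $H_j$ is read off from the sibling pairs of $T^j$. The pointer $g_j(b)$ is read off from the sibling $u$ of $b$: it is $c$ if $u=c'$ with $c\in S_j$, it is $\underline a$ if $u=c'$ with $\{a<c\}\in H_j$, and it is $\underline u$ otherwise. Thus $\delta_j=O(\log n)$ at every level. ∎

## B From Lists to Cycles

### B.1 Packing Cycles

*Proof of Lemma 5.* Packing changes two kinds of pointers. A pointer to $a_i^{(c_i)}$ becomes a pointer to $a_i$, which does not change the shadow. The pointer to $a_{i+1}$ belongs to a label of the chunk, and it becomes a pointer to $a_i^{(c_i)}$. These second changes merge the $k$ cycles into one shadow cycle.

Every changed pointer leads into the chunk in the shadow. So all other shadow cycles keep their pointers, and no further shadow cycle appears.

The pointers on a packet determine its chunk and its value, since the anchors among them are exactly the $a_i^{(c_i)}$. Applying $\theta^{-1}$ to the whole configuration unpacks it. Different packets have disjoint labels, so their permutations have disjoint supports and commute. Unpacking all packets therefore gives the unique $g^\flat$. The last assertion holds because every cycle of a configuration is also a shadow cycle. ∎

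*Proof of Lemma 6.* A group formed at an interval $I$ has fewer than $K$ minima in each half, because the halves were visited earlier. It therefore meets both halves and is a chunk with site $I$.

Fix $g^\flat$ and $\mathcal C$, and continue to call the cycles outside $\mathcal C$ loose. Choose $\mathcal O\subseteq\mathcal C$, and pack the chunks outside $\mathcal O$ with arbitrary values. We claim that the grouping procedure returns exactly $\mathcal O$ if and only if the members of $\mathcal O$ have distinct sites and are available when $\mathcal O$ is taken as the set of open chunks.

The conditions are necessary, because a group formed at $I$ takes every ungrouped cycle whose minimum lies in $I$.

For sufficiency, suppose that the procedure has produced exactly the required groups strictly inside an interval $J$. The ungrouped minima in $J$ belong to loose cycles or to members of $\mathcal O$ whose sites contain $J$. If no such member has a minimum in $J$, there are fewer than $K$ ungrouped minima, and nothing is grouped.

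Otherwise, take the member with a minimum in $J$ whose site $I\supseteq J$ is smallest. By availability, no loose cycle and no member with a larger site has a minimum in $I$. So the ungrouped minima in $J$ all belong to this one chunk. There are at least $K$ of them exactly when $J=I$. This proves the claim by induction.

A member of a cell is thus specified by going through the sites in postorder. At each site we either leave no chunk open and choose any carrier value, or we open one available chunk. In both cases the spare values determine all other values at that site. These are the $N_i$ choices of $z_i$. The remaining assertions follow from the definitions and from $|\mathcal C|\le n$. ∎

We will use one consequence of this description. Changing the choice at one site affects at most three chunks: the carrier and the old and new open chunks. It therefore composes the configuration with a permutation that moves $O(K)$ points. The permutations belonging to different sites have disjoint supports.

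### B.2 Change of Base

*Proof of Proposition 7.* All capacities are at most $B$. Moreover,
$$
B-(b_1+b_2-N_u)=(B-b_1)+(B-b_2)+(N_u-B).
$$
By induction, the capacity of a node falls short of $B$ by at most the sum of $N_u-B$ over the indices finished in its subtree. Lemma 6 then gives, at every gate,
$$
B-n\le b_1+b_2-N_u\le\min(b_1,b_2). \tag{4}
$$

The map (3) is a bijection from $[b_1]\times[b_2]$ onto
$$
\big([b_1]\times[b_1+b_2-N_u]\big)\ \sqcup\ \big(\{b_1+1,\dots,N_u\}\times[b_1]\big).
$$
The gate is active exactly when its output has $z_u>b_1$. Hence the capacities and the active gates in a subtree are determined by the coordinates finished in that subtree.

By induction, the gates of a subtree map its inputs bijectively onto the vectors in which each finished $z_u$ lies in $[N_u]$ and the last coordinate is at most the capacity. So $F$ is injective, and a point is a hole exactly when its register exceeds the capacity of the root. This proves everything except stability.

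Take two inputs of $F$, or two inputs of $F^{-1}$, with configurations $g$ and $\tilde g$ at distance $t$. In each configuration, *mark* the smallest label of every shadow cycle that contains a point of disagreement. Also mark the minimum of every loose cycle. There are at most $2t+2K$ marks.

Call a dyadic interval *clean* if it contains no mark. There are $O((t+K)\log n)$ intervals that are not clean, and hence $O((t+K)\log n)$ maximal clean intervals.

Let $I$ be a maximal clean interval. The two configurations have the same cycles with minimum in $I$ and the same packets with site inside $I$. Neither has a loose minimum in $I$. Grouping inside $I$ depends only on these cycles. So the sites inside $I$, their chunks, spare values and coordinates, and the functions $N_i$ all agree. The two gate trees therefore have the same subtree for $I$.

Under $F$, the gates of this subtree do the same thing in both runs. Only its last coordinate can be changed afterward.

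Under $F^{-1}$, the gates above the subtree are undone first, and they change only its last coordinate. Which gates of the subtree are active does not depend on that coordinate. By (3), undoing a gate moves its second entry, unchanged, to the last leaf of one of its two subtrees. So the one value on which the runs may differ ends up at a single site.

In either direction, the two runs make the same change at all but $O((t+K)\log n)$ sites. The change at each site is a permutation of $O(K)$ points. The outputs are therefore at distance at most
$$
t+O\big(K(t+K)\log n\big)=O\big((t+\log n)\log^2n\big).\qquad∎
$$

### B.3 From an Injection to a Bijection

*Proof of Lemma 8.* As in the involution principle of Garsia & Milne (1981), the graph of the injection $F$ splits into cycles and paths. Each path, possibly of length zero, leads from a hole to a point of $\mathcal D$. Let $h(\xi)$ be the hole reached by applying $F^{-1}$ to $\xi$ for as long as possible. Then $h$ is a bijection. We follow each path one gate at a time, and all of its states lie in one cell.

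**The paths are short.** Call a coordinate, including the register, *large* if it exceeds $B-n$. Undoing an active gate replaces $(z,p)$ at positions $u<w$ by
$$
\big(p,\ z-(N_u-b_2)\big),\qquad\text{where }z>b_1\ge p\text{ and }N_u\ge b_2 .
$$
By (4), both $z$ and its new value are large.

Consider the potential $\sum_{i\le k+1}\max(0,z_i-B+n)$, which is $O(n^2)$. If $N_u>b_2$, the step decreases it. If $N_u=b_2$, the step preserves it and exchanges an inverted pair, so it decreases the number of inversions of the coordinate vector. That number is also $O(n^2)$. Hence a path involves $O(n^4)$ active gates.

Every application of $F^{-1}$ on a path involves an active gate, since otherwise it would fix its input. So a path has $O(n^5)$ gate steps. In particular, $h$ and $h^{-1}$ are computable in polynomial time.

**States with a large coordinate can drop their register.** A point of $\mathcal D$ has a large coordinate, and so does $(y,B)$ for every $y\in\mathcal Y$. Running or undoing a gate preserves this property.

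For a state $\eta$ with a large coordinate, define $\kappa(\eta)\in\mathcal P$ as follows. If the register is large, discard it. Otherwise overwrite the last large coordinate with the register. In the second case no later site has an open chunk, so the result is a valid vector of the same cell.

The state $\eta$ is determined by $\kappa(\eta)$ together with the position and value of the lost coordinate. Thus $\kappa$ has $O(n^2)$ preimages at each point, and they are easy to list.

A gate or an application of $\kappa$ changes at most two coordinates. Neither before nor after the change is there an open chunk at a site that strictly contains one of the changed sites. For a gate, this holds because such sites are not yet finished. For $\kappa$, it holds because they come later in postorder. The choices at all other sites are therefore unaffected, and the configuration moves by $O(K)$.

**The walks.** For $\xi=(g,s)\in\mathcal D$, put $y=\rho(\kappa(\xi))\in\mathcal Y$. By (2), $\delta(y,\rho(g))=O(K)$. Let $\gamma_\xi$ be the concatenation of three stages:

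1. The $\kappa$-images of the states in the computation of $F(y,B)$, in reverse order. This stage ends at $\kappa(y,B)=y$.
2. The configurations $\kappa(\xi)^{[i]}$ for decreasing $i$. This stage leads from $y$ to $\kappa(\xi)$, changing two pointers at each step. It is empty if $\kappa(\xi)$ has no cycle.
3. The $\kappa$-images of the states on the path from $\xi$ to $h(\xi)$.

Items 1 and 2 of the lemma follow.

For item 3, suppose we are given a configuration on a walk. We try all possibilities for the stage and for the step number within it, counting gate steps from $(y,B)$ in stage 1 and from $\xi$ in stage 3.

- In stage 3, choose a preimage under $\kappa$ and run the gates forward to recover $\xi$.
- In stage 2, choose the label $a_i$, which recovers $\kappa(\xi)$ by Section 2.1. Then choose a preimage under $\kappa$.
- In stage 1, choose a preimage under $\kappa$ and undo the gates to recover $y$. Then continue as in stage 2. If $y$ has no cycle, it already equals $\kappa(\xi)$.

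The number of candidates is bounded by a fixed power of $n$ that does not depend on $B$. Each candidate can be checked by recomputing its walk. ∎

### B.4 General Label Sets

*Proof of Theorem 4.* We first treat $S=[m]$, allowing $m$ and $R$ to vary.

**Blocks.** Put $m_0=2K$ and $m_i=\lfloor3m_{i-1}/2\rfloor$, and let $W_i=(m_{i-1},m_i]\cap[m]$ for $i\ge1$. Only $O(\log n)$ blocks are needed.

For a configuration $g$ and a label $a\le m_i$, let $g^{\langle i\rangle}(a)$ be the first of $g(a),g^2(a),\dots$ that is an anchor or is at most $m_i$. Let $w_i$ be the restriction of $g^{\langle i\rangle}$ to $W_i$. We regard $w_i$ as a configuration in which $[m_{i-1}]$ has been added to the anchors. Then
$$
g^{\langle i\rangle}(a)=e_{w_i}\big(g^{\langle i-1\rangle}(a)\big)\qquad(a\le m_{i-1}). \tag{5}
$$
Every pair $(g^{\langle i-1\rangle},w_i)$ occurs exactly once. Also, $g^{\langle i\rangle}$ is cycle-free exactly when both members of the pair are. Hence
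$$
\mathcal P([m],R)\cong\mathcal P([\min(m,m_0)],R)\times\prod_{i\ge1}\mathcal P\big(W_i,R\sqcup[m_{i-1}]\big),
$$
and the same holds with $\mathcal L$ in place of $\mathcal P$.

For fixed $i$, different labels $a$ use disjoint sets of pointers to compute $g^{\langle i\rangle}(a)$. Together with (1) and (5), this gives
$$
\delta(w_i,\tilde w_i)\le\delta(g,\tilde g)\le2K+3\sum_{l\ge1}\delta(w_l,\tilde w_l). \tag{6}
$$

Reserve the anchors $2l-1$ and $2l$ for the label $m_{i-1}+l\in W_i$. They lie in $[m_{i-1}]$, so Proposition 9 applies to every block. On an empty block, $G$ is the identity.

**The register.** If $m<m_0$, use $f^{-1}$. Otherwise, both first factors have $M=(|R|+1)\cdots(|R|+2K)$ elements, and $M$ is divisible by $B=2^K$. Number $\mathcal P([m_0],R)$ lexicographically, and number $\mathcal L([m_0],R)$ through $f$. This identifies each of them with $[B]\times[M/B]$ in polynomial time.

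Use the component in $[B]$ as the register. Apply $G$ to the blocks one after another, passing the register along. Then decode the final register and the unchanged second component as an element of $\mathcal P([m_0],R)$.

This gives a polynomial-time bijection $\mathcal L([m],R)\to\mathcal P([m],R)$ with a polynomial-time inverse. Proposition 9 holds for arbitrary register values. Applying (6) to both inputs and outputs therefore shows that these bijections form a $\log^3n$-stable family.

**Renaming.** Fix a sorting network on $n$ wires of depth $O(\log^2n)$ (Batcher, 1968). Place the label $a$ on wire $a$, with key $0$ if $a\in S$ and key $1$ otherwise. Let a comparator exchange its labels only when their keys are strictly out of order. The final positions define a permutation $\tau_S$ of $[n]$ with $\tau_S(S)=[|S|]$.

Suppose that $S$ and $\tilde S$ differ in one element. Comparators are monotone and preserve the number of zeros, so the two key vectors differ on exactly one wire before each layer. At most one comparator per layer then acts differently. It follows, for arbitrary $S$ and $\tilde S$, that
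$$
\delta(\tau_S,\tau_{\tilde S})=O\big(\delta(S,\tilde S)\log^2n\big).
$$

Define $\Psi$ by renaming the labels with $\tau_S$, applying the bijection for $[|S|]$, and renaming back. Configurations are injective, so each renaming changes a distance by $O(\delta(S,\tilde S)\log^2n)$. Also $\delta(S,\tilde S)\le\min(t,t')$. Therefore
$$
t'=O\big(\log^3n\,(t\log^2n+\log n)\big)=O\big((t+1)\log^5n\big),
$$
and the same bound holds with $t$ and $t'$ exchanged. ∎
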